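\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),font=\normalfont}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\arcsec}{arcsec}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\iu}{\mathbf{i}}
\newcommand{\eix}[1]{\mathrm{e}^{\iu #1}}
\newcommand{\emix}[1]{\mathrm{e}^{-\iu #1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Sharp global cost bounds and optimal cutting rules for numerical radius computation}
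\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitchell determined the total cost of Uhlig's cutting-plane method for the numerical radius when the field of values is a disk centered at the origin, and gave local convergence rates for other matrices. We determine the total cost for every matrix, up to an absolute constant. Let $N_\tau$ be the fewest supporting lines that bound the numerical radius to relative accuracy $\tau$. We prove that Uhlig's method makes at most $4N_\tau$ cuts, and at most $3N_\tau$ if an outermost point of the field of values is known. Both constants are sharp. We then find the asymptotics of $N_\tau$, with leading constants. Apart from disks, it is bounded, logarithmic in $1/\tau$, or of order $\tau^{-(k-1)/(2k)}$ with $2\le k\le n$, and every such $k$ occurs for $n\times n$ matrices. Finally, we give a cutting rule that lowers the constant $3$ to $2$, and show that no deterministic rule does better.
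\end{abstract}

\medskip
\noindent
\textbf{Notation:} $\iu=\sqrt{-1}$, and $\ip{z}{z'}=\mathrm{Re}(z\overline{z'})$ is the Euclidean inner product on $\C$. We write $D_\lambda=\{z:|z|\le\lambda\}$, $\conv$ for the convex hull, and $\|\cdot\|$ for the Euclidean and spectral norms. Angles are read modulo $2\pi$. The relation $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

\section{Introduction}
The transient growth of a linear iteration $x_{k+1}=Ax_k$, with $A\in\C^{n\times n}$, can be controlled through the \emph{field of values} and the \emph{numerical radius},
\[
 W(A)\coloneqq\{x^*Ax:\|x\|=1\},\qquad r(A)\coloneqq\max\{|z|:z\in W(A)\}.
\]
Indeed, the power inequality \cite{Pea66} gives $\|A^k\|\le 2r(A)^k$. Points of $W(A)$ of modulus $r(A)$ are called \emph{outermost}, and $A$ is a \emph{disk matrix} if $W(A)=D_{r(A)}$.

Johnson showed in 1978 how to enclose $W(A)$ in a polygon at the price of one Hermitian eigenvalue problem per side \cite{Joh78}. A semidefinite formulation of $r(A)$ followed \cite{Mat93}, as did the level-set methods of He and Watson \cite{HeW97} and Mengi and Overton \cite{MenO05}. In 2009, Uhlig turned Johnson's construction into a greedy algorithm that repeatedly cuts off the corner farthest from the origin \cite{Uhl09}. Since it needs only extreme eigenvalues of Hermitian matrices, it applies to large sparse problems. For recent comparisons of algorithms, see \cite{Mit23,MitO23}.

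To our knowledge, the most complete analysis of Uhlig's method is Mitchell's \cite{Mit23}. For disk matrices, he showed that relative accuracy $\tau$ takes on the order of $\tau^{-1/2}$ cuts \cite[Theorem~4.1]{Mit23}. At an outermost point where the boundary has radius of curvature $\mu\,r(A)$, he derived linear rates $\mu/2$ for the cutting angles and $\mu^2/4$ for the moduli of the corners \cite[Theorems~4.8 and~4.9]{Mit23}, and he designed a locally optimal cut \cite[Section~5]{Mit23}. The rates for Uhlig's cut are computed on the osculating disk, assume that the supporting line at the outermost point is already known, and follow only one of the two corners created by each cut. They therefore do not bound the total cost from above. The omitted corners matter most when $\mu$ is close to one, which is a typical outcome of minimizing the numerical radius \cite{LewO20}.

Here we count all of the cuts, for every $A\ne0$. Let $N_\tau$ be the fewest supporting lines of $W(A)$ that form a polygon inside the disk of radius $(1+\tau)r(A)$. Every cutting-plane method needs at least $N_\tau$ lines. Our main result, Theorem~\ref{thm:main}, is that Uhlig's method makes at most $4N_\tau$ cuts, and at most $3N_\tau$ when an outermost point is known. Neither constant can be lowered. We also compute $N_\tau$ asymptotically, which gives the classification in Table~\ref{tbl:cost}. Its last row is Mitchell's theorem. Its third row shows that the cost can be a power of $1/\tau$ even if the outermost point is unique and the local rates above are linear.

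\begin{table}[t]
\centering
\caption{Order of the total cost of Uhlig's method, and of the best possible choice of supporting lines, for a fixed $n\times n$ matrix as $\tau\to0$. Contact is between the boundary of $W(A)$ and the circle $|z|=r(A)$, as defined in \eqref{eq:contact}.}
\label{tbl:cost}
\smallskip
\begin{tabular}{ll}
\toprule
Outermost points of $W(A)$ & Cost\\
\midrule
all have $\mu=0$ (corners) & $\bigO(1)$\\
all have $\mu<1$, and some has $\mu>0$ & $\log(1/\tau)$\\
highest order of contact is $2k$, where $2\le k\le n$ & $\tau^{-(k-1)/(2k)}$\\
the whole circle (disk matrix) & $\tau^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Comparing an algorithm with the smallest certificate for its input is an established idea in Lipschitz optimization. Our closest model is the work of Hansen, Jaumard, and Lu \cite{HanJL91}, who obtained the sharp factors $2$ and $4$ for Piyavskii's method, for reaching a good upper bound and for terminating, respectively. Integral estimates of certificate size appear there and in \cite{BacCG21,Zha26}. A Piyavskii step creates two peaks of equal height, whereas the two corners created by Uhlig's cut can have very different moduli, so we need a different argument. A constant factor is also not automatic for planar problems: finding the farthest point of a Lipschitz curve necessarily loses a logarithmic factor \cite{BarD03}.

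Section~\ref{sec:prelim} sets up cutting-plane methods and the geometry that we need. We prove the bounds for Uhlig's method and their sharpness in Section~\ref{sec:uhlig}, and compute the asymptotics of $N_\tau$ in Section~\ref{sec:asymp}. Section~\ref{sec:balanced} introduces a cut that attains the best possible factor, $2$, once an outermost point is known. Section~\ref{sec:hybrid} combines the two cuts in an algorithm that does not need to be told when this has happened, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}
Throughout, $A\ne0$, $r\coloneqq r(A)$, $\tau>0$, and arithmetic is exact. For a nonempty compact convex set $K\subset\C$, define the support function and supporting half planes
\[
 h(\theta)\coloneqq\max_{z\in K}\ip{z}{\eix\theta},\qquad
 P_\theta\coloneqq\{z:\ip{z}{\eix\theta}\le h(\theta)\}.
\]
Let $L_\theta$ be the line bounding $P_\theta$, and let $z_\theta$ be any point of $K\cap L_\theta$. For $K=W(A)$ we have \cite{Joh78}
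\[
 h(\theta)=\lambda_{\max}(H(\theta)),\qquad
 H(\theta)\coloneqq\tfrac12\big(\emix\theta A+\eix\theta A^*\big),
\]
and $z_\theta=x^*Ax$ for an associated unit eigenvector $x$. Our sign of $\theta$ is opposite to that in \cite{Mit23}, so that $\eix\theta$ is the outer normal.

A finite set $\Theta$ of angles divides the circle into open intervals, its \emph{gaps}. The set $\G(\Theta)\coloneqq\bigcap_{\theta\in\Theta}P_\theta$ is bounded exactly when all gaps $(\alpha,\beta)$ are shorter than $\pi$. It is then the convex hull of their \emph{corners} $c(\alpha,\beta)\coloneqq L_\alpha\cap L_\beta$. A \emph{cut} of $c(\alpha,\beta)$ adds an angle $\theta\in(\alpha,\beta)$ to $\Theta$, which replaces this corner by its two \emph{children} $c(\alpha,\theta)$ and $c(\theta,\beta)$.

A \emph{cutting-plane method} for $W(A)$ starts from a set $\Theta_0$ with $\G(\Theta_0)$ bounded. The \emph{standard start} is $\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. At step $j=0,1,\ldots$, the method makes one cut, turning $\Theta_j$ into $\Theta_{j+1}$. It also keeps increasing finite sets $\Z_j\subset W(A)$ that contain $z_\theta$ for all $\theta\in\Theta_j$. In our upper bounds, $\Z_j$ may contain further points, found for example by local optimization, whose cost we do not count. Then
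\[
 l_j\coloneqq\max_{z\in\Z_j}|z|\;\le\; r\;\le\; u_j\coloneqq\max_{z\in\G(\Theta_j)}|z|,
\]
where $l_j$ is nondecreasing and $u_j$ is nonincreasing. Note that $l_0>0$, as otherwise $\G(\Theta_0)=\{0\}$. The method stops at the first index $j$ with $u_j\le(1+\tau)l_j$. This index, denoted $T$, is its number of cuts. \emph{Uhlig's cut} of a corner $c$ is $\theta=\arg c$, and \emph{Uhlig's method} applies it at step $j$ to any corner of modulus $u_j$.

\begin{definition}
For $K\subseteq D_l$ and $\lambda>l$, let $N(K,\lambda)$ be the least size of a set $\Theta$ with $\G(\Theta)\subseteq D_\lambda$. Set $N_\tau\coloneqq N\big(W(A),(1+\tau)r\big)$.
\end{definition}

Equally spaced angles show that $N(K,\lambda)$ is finite, and shrinking $K$ cannot increase it. Every cutting-plane method satisfies
\begin{equation}
\label{eq:lower}
 |\Theta_0|+T\ge N_\tau .
\end{equation}
A different stopping test based on the pairs $(h(\theta),z_\theta)$, $\theta\in\Theta$, would not help, because these data are equally valid for $A\oplus[\zeta]$ whenever $\zeta\in\G(\Theta)$.

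\begin{lemma}
\label{lem:corner}
Let $K\subseteq D_l$, $\alpha<\beta<\alpha+\pi$, and $c=c(\alpha,\beta)$.
\begin{enumerate}
\item There are $s,t\ge0$ with $c=z_\alpha+s\iu\eix\alpha=z_\beta-t\iu\eix\beta$, and $c\in P_\theta$ for all $\theta\notin(\alpha,\beta)$. If $|c|>l$, then $\arg c\in(\alpha,\beta)$.
\item For $\lambda>l$, a family of disjoint open intervals, each shorter than $\pi$ and with its corner outside $D_\lambda$, has at most $N(K,\lambda)$ members.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $z_\alpha\in P_\beta$, we have $s\sin(\beta-\alpha)=\ip{c-z_\alpha}{\eix\beta}\ge0$. Thus $s\ge0$, and likewise $t\ge0$. The first representation gives $\ip{c}{\eix\theta}\le h(\theta)$ for $\theta\in[\alpha-\pi,\alpha]$, and the second gives it for $\theta\in[\beta,\beta+\pi]$. These intervals cover the complement of $(\alpha,\beta)$. If $|c|>l$, then $c\notin P_{\arg c}$, which completes (i). By (i), a set $\Theta$ with $\G(\Theta)\subseteq D_\lambda$ meets every interval of the family in (ii).
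\end{proof}

\begin{lemma}
\label{lem:arc}
Let $K\subseteq D_l$, $\lambda>l$, and $w(\theta)\coloneqq\arccos(h(\theta)/\lambda)$. Then $w$ is Lipschitz with constant $l/\lambda<1$, so that $\theta\pm w(\theta)$ are increasing bijections of $\R$. For $\alpha<\beta<\alpha+\pi$,
\[
 |c(\alpha,\beta)|>\lambda\quad\Longleftrightarrow\quad\beta-\alpha>w(\alpha)+w(\beta).
\]
\end{lemma}
\begin{proof}
For $0\le a<1$, the derivative of $x\mapsto\arccos(a\cos x)$ has absolute value at most $a$. The function $w$ is the minimum over $z\in K$ of translates of such functions, with $a=|z|/\lambda$. This proves the first claim.

The ray from $z_\alpha$ in direction $\iu\eix\alpha$ contains $c(\alpha,\beta)$ and leaves $D_\lambda$ at $d=\lambda\eix{(\alpha+w(\alpha))}$. Along it, $\ip{\cdot}{\eix\beta}$ strictly increases. Hence $|c(\alpha,\beta)|>\lambda$ if and only if $\ip{d}{\eix\beta}<h(\beta)$, that is, $|\beta-\alpha-w(\alpha)|>w(\beta)$. The Lipschitz bound excludes $w(\alpha)-(\beta-\alpha)>w(\beta)$.
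\end{proof}

\section{Global analysis of Uhlig's method}
\label{sec:uhlig}
We first bound $T$ by a multiple of $N_\tau$, and then construct matrices on which the multiples are attained asymptotically.

\subsection{The total number of cuts}
The first lemma shows that a child of Uhlig's cut can be far from the origin only if the new supporting line is. Its second assertion has a counterpart for Lipschitz curves in \cite[Proposition~6]{BarD03}.

\begin{lemma}
\label{lem:child}
Let $K\subseteq D_l$ with $l>0$, and apply Uhlig's cut $\theta=\arg c$ to a corner with $|c|>l$. Each child $c'$ satisfies
\begin{equation}
\label{eq:child}
 |c'|\le l\qquad\text{or}\qquad|c'|^2\le|c|\,h(\theta).
\end{equation}
Consequently, $N(K,\sqrt{lR})\le2N(K,R)$ for every $R>l$.
\end{lemma}
\begin{proof}
By symmetry, let $c=c(\alpha,\beta)$ and $c'=c(\alpha,\theta)$. As $z_\alpha\in P_\theta$ and $c\notin P_\theta$, we have $c'=(1-t)z_\alpha+tc$ with $t\in[0,1]$. Since $\ip{c'}{c}=|c|h(\theta)$,
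\[
 |c'|^2=(1-t)\ip{c'}{z_\alpha}+t\,|c|\,h(\theta).
\]
If $|c'|>l$, then $\ip{c'}{z_\alpha}<|c'|^2$, which forces $|c|h(\theta)\ge|c'|^2$. For the last claim, take a set attaining $N(K,R)$ and apply Uhlig's cut once to each of its corners outside $D_l$. By \eqref{eq:child} and $h\le l$, all resulting corners lie in $D_{\sqrt{lR}}$.
\end{proof}

We will sort the cuts into two kinds.

\begin{definition}
Let $K\subseteq D_l$ and $R>l>0$, and consider a finite sequence of cuts. A cut is \emph{terminal} if neither of its children is cut later in the sequence. A cut $\theta$ is \emph{separated} if $h(\theta)>0$ and
\begin{equation}
\label{eq:sep}
 R\cos(\theta-\phi)<\min\{h(\theta),h(\phi)\}
\end{equation}
for every earlier cut $\phi$ with $h(\phi)>0$.
\end{definition}

\begin{lemma}
\label{lem:count}
In this setting, suppose that $u\ge\sqrt{lR}$ and that every corner that is cut lies outside $D_u$. Then
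\begin{enumerate}
\item at most $N(K,u)$ cuts are terminal,
\item at most $2N(K,R)$ cuts are separated,
\item every Uhlig cut in the sequence is terminal or separated.
\end{enumerate}
\end{lemma}
\begin{proof}
The gaps that get cut are nested or disjoint, and no later cut falls in the gap of a terminal cut. The gaps of the terminal cuts are therefore disjoint, and (i) follows from Lemma~\ref{lem:corner}(ii).

For (ii), take a polygon attaining $N(K,R)$. It contains $K$, so we can assign to each separated cut $\theta$ a corner $q$ of this polygon with $\ip{q}{\eix\theta}\ge h(\theta)>0$. Writing $d=\theta-\arg q\in(-\frac\pi2,\frac\pi2)$, we have $h(\theta)\le R\cos d$. Suppose that two separated cuts $\theta,\theta'$ are assigned to the same corner, and that their offsets satisfy $dd'\ge0$. Then $|d-d'|\le\max\{|d|,|d'|\}$, and so
\[
 R\cos(\theta-\theta')\ge R\min\{\cos d,\cos d'\}\ge\min\{h(\theta),h(\theta')\},
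\]
contrary to \eqref{eq:sep}. Hence each corner receives at most two cuts.

For (iii), let $\theta=\arg c$ be a nonterminal Uhlig cut. One of its children has modulus greater than $u>l$, so \eqref{eq:child} gives $|c|h(\theta)>lR$. In particular, $h(\theta)>0$. If $\phi$ is an earlier cut with $h(\phi)>0$, then $c\in P_\phi$, and therefore
\[
 R\cos(\theta-\phi)\le\frac{R\,h(\phi)}{|c|}<\frac{h(\theta)h(\phi)}{l}\le\min\{h(\theta),h(\phi)\}.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:main}
For every $A\ne0$, every $\tau>0$, and every bounded initial polygon, Uhlig's method has the following properties.
\begin{enumerate}
\item It makes at most $3N_\tau$ cuts while $u_j>(1+\tau)r$. In particular, $T\le3N_\tau$ if $l_0=r$.
\item It terminates, with $T\le4N_\tau$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $R=(1+\tau)r$. The steps with $u_j>R$ form an initial segment of the run. Apply Lemma~\ref{lem:count} to any finite initial part of this segment, with $K=W(A)$, $l=r$, and $u=R$. Its length is at most $N_\tau+2N_\tau$, which proves (i).

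For (ii), suppose that the method makes at least $J\ge1$ cuts, and set
\begin{equation}
\label{eq:setup}
 K=\conv\Z_{J-1},\qquad l=l_{J-1},\qquad u=\sqrt{lR}.
\end{equation}
The sets $K$ and $W(A)$ have the same supporting lines at all angles of $\Theta_{J-1}$. The first $J$ cuts are thus also a sequence of cuts for $K$, applied to the same corners. We have $u_{J-1}\ge r$, and $u_{J-1}>(1+\tau)l$ because the method did not stop. Multiplying these inequalities gives $u_{J-1}>u$, so all $J$ corners lie outside $D_u$. By Lemmas~\ref{lem:count} and~\ref{lem:child},
\[
 J\le N(K,u)+2N(K,R)\le4N(K,R)\le4N_\tau.\qedhere
\]
\end{proof}

The proof uses only that $W(A)$ is compact and convex. It needs no assumption on smoothness, on eigenvalue multiplicities, or on how ties are broken.

\subsection{Sharpness of the constants}
The next theorem shows that neither constant in Theorem~\ref{thm:main} can be reduced, even if an additive constant is allowed.

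\begin{theorem}
\label{thm:sharp}
Run Uhlig's method from the standard start, with $\Z_j=\{z_\theta:\theta\in\Theta_j\}$. For every $m\ge3$, each of the following holds for some diagonal matrix and some $\tau>0$:
\begin{enumerate}
\item $l_0=r$, $N_\tau\le m+4$, and $T\ge3m+1$;
\item $N_\tau\le m+5$ and $T\ge4m$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $0<a<b<\frac\pi2$, the line through $\eix a$ and $\eix b$ meets the line $\mathrm{Re}\,z=1$ at a point with argument
\[
 X(a,b)\coloneqq\arctan\frac{2\sin(a/2)\sin(b/2)}{\sin((a+b)/2)}=\frac{ab}{a+b}\big(1+\bigO(b^2)\big).
\]
Fix $1=q_0>q_1>\cdots>q_m>0$. For small $\eps>0$, let $p_0=\eps$ and $y_0=\arctan(\sin\eps)<p_0$, and define, for $k=1,\ldots,m$,
\[
 x_k=X(2y_{k-1}-p_{k-1},\,p_{k-1}),\qquad p_k=(1-q_k)x_k,\qquad y_k=X(p_k,\,2x_k-p_k).
\]
Induction on $k$, starting from $y_0\sim p_0$, gives
\begin{equation}
\label{eq:scales}
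 x_k\sim\frac{q_{k-1}}{1+q_{k-1}}\,p_{k-1},\qquad y_k\sim\frac{1+q_k}{2}\,p_k\qquad(\eps\to0).
\end{equation}
In particular, $2y_{k-1}-p_{k-1}\sim(1+q_{k-1})x_k$, while $2x_k-p_k=(1+q_k)x_k$. So for small $\eps$,
\begin{equation}
\label{eq:order}
 0<2y_k-p_k<y_k<p_k<x_k<2x_k-p_k<2y_{k-1}-p_{k-1}\qquad(1\le k\le m).
\end{equation}

For (i), let $A$ be diagonal with entries $1,\eix{p_0},\ldots,\eix{p_m},-1,-\iu$. Then $W(A)$ is a polygon with $m+4$ sides, so $N_\tau\le m+4$, and $l_0=r=1$. Each line $L_\theta$ passes through the eigenvalue whose argument is nearest to $\theta$. By \eqref{eq:order}, for $\theta=x_k$ and for $\theta=y_k$ this eigenvalue is $\eix{p_k}$ and no other. The line meets the unit circle again at the argument $2\theta-p_k$. Consequently, Uhlig's cuts of
\[
 c(0,\tfrac\pi2)=1+\iu\sin\eps,\qquad c(0,y_{k-1}),\qquad c(0,x_k)
\]
are $y_0$, $x_k$, and $y_k$, respectively. For $1\le k\le m$, these are $2m+1$ corners outside $D_1$. The $m$ corners $c(x_k,y_{k-1})$ also lie outside $D_1$, by the last inequality in \eqref{eq:order} and Lemma~\ref{lem:arc} with $\lambda$ close to $1$. Each of these $3m+1$ corners is an initial corner or a child of another one in the list. For small $\tau$ they all lie outside $D_{1+\tau}$, and so all must be cut.

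For (ii), we split most of the vertices $\eix{p_k}$ in two, and hide the outermost point in another quadrant. For $2\le k\le m-1$, put
\begin{align*}
 B_k&=p_k\big[\cot(x_k-p_k)+\cot(p_k-y_k)\big],\\
 B_k'&=p_k\big[\cot\tfrac12(p_{k-1}-p_k)+\cot\tfrac12(p_k-p_{k+1})\big].
\end{align*}
Take $q_1,\ldots,q_m$ close to $\frac12$ and then $\eps$ small. By \eqref{eq:scales}, the vector $(x_k,y_k,p_{k-1},p_{k+1})/p_k$ is close to $(2,\frac34,6,\frac16)$. Hence $B_k$ is close to $1+4=5$, and $B_k'$ is close to $\frac25+\frac{12}5=2.8$. Fix these parameters so that \eqref{eq:order} holds, $B_k<5.2$, and $B_k'>2.76$. From now on, $\tau\to0$.

Modify the matrix from (i) as follows. For $2\le k\le m-1$, replace $\eix{p_k}$ by the pair $\eix{(p_k\pm\sigma_k\tau)}$, where $2\sigma_k=5.5/p_k$. Replace $-1$ and $-\iu$ by
\[
 -\gamma,\qquad-\iu\gamma,\qquad\zeta=-(1+1.02\tau)\eix{\pi/4},\qquad\text{where }\gamma=(1+1.04\tau)/\sqrt2 .
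\]
There are now $2m+3$ eigenvalues, and $r=1+1.02\tau$. On $[0,\frac\pi2]$, the support function changes by $\bigO(\tau)$. By continuity, the $3m+1$ corners listed above remain bounded away from $D_1$, and the cuts $x_k,y_k$ become $\tilde x_k=x_k+o(1)$ and $\tilde y_k=y_k+o(1)$.

Consider two lines through $\eix{(p+\sigma\tau)}$ and $\eix{(p-\sigma\tau)}$ whose normal angles are $p+a+o(1)$ and $p-b+o(1)$, respectively, where $a,b\in(0,\frac\pi2)$. Write their intersection as $\eix p(1+\xi+\iu\eta)$. Then $\xi\cot a+\eta$ and $\xi\cot b-\eta$ both equal $\sigma\tau+o(\tau)$, so its modulus is
\begin{equation}
\label{eq:split}
 1+\frac{2\sigma\tau}{\cot a+\cot b}+o(\tau).
\end{equation}
We use this twice. First, take the sides of $W(A)$ and delete the $m-2$ short ones that join the pairs. Each deletion creates a corner of modulus $1+5.5\tau/B_k'+o(\tau)<1+2\tau<(1+\tau)r$. Thus $N_\tau\le m+5$. Second, $L_{\tilde x_k}$ and $L_{\tilde y_k}$ pass through the two members of the $k$th pair. So the child $c(\tilde y_k,\tilde x_k)$ of $c(0,\tilde x_k)$ has modulus $1+5.5\tau/B_k+o(\tau)>1+1.05\tau$.

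Finally, $\hat c=c(\pi,\frac{3\pi}2)=-\gamma(1+\iu)$ has modulus $1+1.04\tau$, and $\zeta$ is interior to the triangle with vertices $-\gamma,-\iu\gamma,\hat c$. By Lemma~\ref{lem:corner}(i), $\zeta\notin L_\theta$ for $\theta\notin(\pi,\frac{3\pi}2)$. Until $\hat c$ is cut, we therefore have $l_j=1$ and $u_j\ge r>1+\tau$. The method must then cut $\hat c$, and it does so only when no corner of larger modulus remains. Hence $T\ge(3m+1)+(m-2)+1=4m$.
\end{proof}

Normality plays no role here. Appending a non-normal block whose field of values lies in the interior of $W(A)$ changes neither $T$ nor $N_\tau$.

\section{Dependence of the cost on the matrix}
\label{sec:asymp}
By \eqref{eq:lower} and Theorem~\ref{thm:main}, the standard start gives $N_\tau-4\le T\le4N_\tau$. It remains to compute $N_\tau$. In this section $A$ is fixed, and implied constants may depend on it.

We use Rellich's theorem \cite[Section~II.6]{Kat76}: a Hermitian matrix depending analytically on $\theta\in\R$ has eigenvalues and orthonormal eigenvectors that can be chosen analytic on $\R$. The next lemma collects standard consequences. The count of zeros is the argument behind Anderson's theorem on circular fields of values (see \cite{TamY99}), and the last assertion is related to known results on points of infinite curvature \cite{Hub95}.

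\begin{lemma}
\label{lem:contact}
If $A$ is not a disk matrix, then $h$ has finitely many global maximizers $\theta_1,\ldots,\theta_m$, and
\begin{equation}
\label{eq:contact}
 h(\theta_i+t)=r\big(1-\kappa_it^{2k_i}+\bigO(|t|^{2k_i+1})\big),
\end{equation}
where $\kappa_i>0$ and the $k_i$ are positive integers with $\sum_ik_i\le n$. On each side of $\theta_i$, the function $h$ locally agrees with a function analytic at $\theta_i$. If $k_i=1$, then $\kappa_i\le\frac12$, and equality implies $h(\theta_i+t)=r\cos t$ for small $|t|$.
\end{lemma}
\begin{proof}
Scale $A$ so that $r=1$, and let $\lambda_1,\ldots,\lambda_n\le1$ be the analytic eigenvalues of $H(\theta)$. None is identically $1$, since otherwise $W(A)=D_1$. So $\det(I-H(\theta))=\prod_j(1-\lambda_j(\theta))$ is a nonzero trigonometric polynomial of degree at most $n$. It has at most $2n$ zeros per period, counted with multiplicity. Near a maximizer, $1-h$ is the minimum of those functions $1-\lambda_j$ that vanish there, and each does so to a finite even order. Taking the highest order, and the least leading coefficient for that order, gives \eqref{eq:contact} and $\sum_ik_i\le n$. The one-sided claim holds because distinct analytic functions agree only at isolated points.

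Let $\lambda$ be an analytic eigenvalue with $\lambda(\theta_i)=1$, and let $x$ be its unit eigenvector. Differentiate $Hx=\lambda x$ twice and use $H''=-H$ and $\lambda'(\theta_i)=0$. At $\theta_i$, this gives
\[
 (I-H)x'=H'x,\qquad\lambda''=-1+2(x')^*(I-H)x'\ge-1.
\]
Hence $\kappa_i\le\frac12$ when $k_i=1$. If equality holds, then every such $\lambda$ has $\lambda''(\theta_i)=-1$. As $I-H(\theta_i)$ is positive semidefinite, $H'(\theta_i)$ then vanishes on $E=\ker(I-H(\theta_i))$. Thus $H(\theta_i+t)=H(\theta_i)\cos t+H'(\theta_i)\sin t$ acts on $E$ as multiplication by $\cos t$. For small $|t|$, its eigenvalues on $E^\perp$ are smaller.
\end{proof}

We call $2k_i$ the \emph{order of contact} at the outermost point $r\eix{\theta_i}$. The radius of curvature there is $h+h''$. Mitchell's normalized radius of curvature is thus $\mu_i=1-2\kappa_i\in[0,1)$ when $k_i=1$, and $\mu_i=1$ when $k_i\ge2$. For $0<\mu<1$ and $k\ge2$, define
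\[
 Q(\mu)\coloneqq\frac{1+\sqrt{1-\mu}}{1-\sqrt{1-\mu}},\qquad
 C_k\coloneqq\frac1{\sqrt2}\int_0^\infty\frac{dx}{\sqrt{1+x^{2k}}}.
\]

\begin{theorem}
\label{thm:asymp}
If $A$ is a disk matrix, then $N_\tau=\lceil\pi/\arcsec(1+\tau)\rceil$. Otherwise, let $k=\max_ik_i$. As $\tau\to0$,
\begin{align}
 N_\tau&=\log(1/\tau)\sum_{i:\,\mu_i>0}\frac1{\log Q(\mu_i)}+\bigO(1)&&\text{if }k=1,\label{eq:log}\\
 N_\tau&\sim C_k\,\tau^{-(k-1)/(2k)}\sum_{i:\,k_i=k}\kappa_i^{-1/(2k)}&&\text{if }k\ge2.\label{eq:power}
\end{align}
\end{theorem}
\begin{proof}
Let $r=1$ and $\omega=\arcsec(1+\tau)\sim\sqrt{2\tau}$. Take $w$ from Lemma~\ref{lem:arc} with $\lambda=1+\tau$, and let $w_0=\arccos h$. Then $\cos w=\cos\omega\cos w_0$, so wherever $h>0$,
\begin{equation}
\label{eq:w}
 \max\{w_0,\omega\}\le w\le w_0+\omega.
\end{equation}
For a disk matrix, $w\equiv\omega$. By Lemma~\ref{lem:arc}, $\G(\Theta)\subseteq D_{1+\tau}$ exactly when all gaps have length at most $2\omega$, which proves the first claim.

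In general, call $[a,b]$ \emph{covered} if $b-a\le w(a)+w(b)$. By Lemma~\ref{lem:arc}, subintervals of covered intervals are covered. Moreover, $[a,b]$ is covered exactly when $b\le F(a)$, where the increasing map $F$ is defined by
\[
 F(a)-w(F(a))=a+w(a).
\]
So the least number $\nu(J)$ of covered intervals into which $J=[a,b]$ can be divided is the least $j$ for which the $j$th iterate satisfies $F^j(a)\ge b$. This is the greedy tangent construction for nested polygons; compare \cite{AggBOSY89}.

Divide the circle into finitely many intervals $J$, all shorter than $\pi$ and independent of $\tau$. Joining their optimal subdivisions shows that $N_\tau\le\sum_J\nu(J)$. Conversely, adding their endpoints to a set attaining $N_\tau$ subdivides each $J$ into covered intervals. Therefore
\begin{equation}
\label{eq:sum}
 N_\tau=\sum_J\nu(J)+\bigO(1).
\end{equation}
Choose the division so that each maximizer is the center of its own small interval. On the other intervals, $w$ is bounded below independently of $\tau$, and so $\nu(J)=\bigO(1)$. Now fix $i$, rotate so that $\theta_i=0$, and let $J=[-\delta,\delta]$. There are three cases.

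\emph{Case 1: $\mu_i=0$.} For small $\delta$, Lemma~\ref{lem:contact} gives $w(t)\ge w_0(t)=|t|$ on $J$. Hence $\nu(J)=1$.

\emph{Case 2: $0<\mu_i<1$.} Put $s=\sqrt{1-\mu_i}$ and $Q=Q(\mu_i)$. By \eqref{eq:contact} and \eqref{eq:w}, $w(t)=s|t|+\bigO(t^2+\omega)$ near $0$, uniformly in $\tau$. Let $M$ be a large constant. For $t\in[M\omega,\delta]$, set $e(t)=t+\omega/t\le\delta+1/M$. Then, for $x\in[t,2Qt]$,
\[
 x-w(x)-t-w(t)=(1-s)(x-Qt)+\bigO(t\,e(t)).
\]
If $\delta$ and $1/M$ are small enough, the left side changes sign on $[t,2Qt]$, and
\[
 F(t)=Qt\big(1+\bigO(e(t))\big),\qquad\sqrt Q\,t\le F(t)\le2Qt .
\]
Let $t_0=M\omega$ and $t_{j+1}=F(t_j)$, and let $p$ be the first index with $t_p\ge\delta$. The $t_j$ grow geometrically, so $\sum_{j<p}e(t_j)\le(\delta+1/M)/(1-Q^{-1/2})$. It follows that $\log(t_p/t_0)=p\log Q+\bigO(1)$. As $\delta\le t_p\le2Q\delta$,
\[
 \nu([M\omega,\delta])=p=\frac{\log(1/\omega)}{\log Q}+\bigO(1).
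\]
The same argument applies to $[-\delta,-M\omega]$ after reflection, and $w\ge\omega$ gives $\nu([-M\omega,M\omega])\le\lceil M\rceil$. Thus $\nu(J)=\log(1/\tau)/\log Q+\bigO(1)$.

\emph{Case 3: $k_i\ge2$.} Fix a small $\eta>0$. On each side of $0$, the function $w_0=2\arcsin\sqrt{(1-h)/2}$ is $|t|^{k_i}$ times an analytic function. Hence it is $\eta$-Lipschitz on $J$ for small $\delta$. So is $w$, for every $\tau$, because $w$ is a $1$-Lipschitz function of $w_0$. Let $[a,b]\subseteq J$ be covered and put $L=w(a)+w(b)$. Then $|2w(t)-L|\le\eta(b-a)\le\eta L$ on $[a,b]$. Therefore $\int_a^bdt/(2w)$ is at most $1/(1-\eta)$, and it is at least $1/(1+\eta)$ if $b=F(a)$. Summing over the greedy subdivision gives
\[
 (1-\eta)\int_J\frac{dt}{2w}\le\nu(J)\le(1+\eta)\int_J\frac{dt}{2w}+1.
\]
Since $1-\cos w=(\tau+1-h)/(1+\tau)$, we have $w(t)^2=2(\tau+\kappa_it^{2k_i})(1+\bigO(\eta))$ on $J$ when $\delta$ and $\tau$ are small. The substitution $t=(\tau/\kappa_i)^{1/(2k_i)}x$ now yields
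\[
 \nu(J)=\big(1+\bigO(\eta)+o(1)\big)\,C_{k_i}\,\kappa_i^{-1/(2k_i)}\,\tau^{-(k_i-1)/(2k_i)}.
\]

Insert the three cases into \eqref{eq:sum}. For $k=1$, this gives \eqref{eq:log}. For $k\ge2$, the terms with $k_i=k$ dominate, and letting first $\tau\to0$ and then $\eta\to0$ gives \eqref{eq:power}.
\end{proof}

\begin{corollary}
For every $A\ne0$, the number of cuts made by Uhlig's method has the order given in Table~\ref{tbl:cost}, and no cutting-plane method uses asymptotically fewer supporting lines by more than a constant factor.
\end{corollary}
\begin{proof}
Combine \eqref{eq:lower} with Theorems~\ref{thm:main} and~\ref{thm:asymp}.
\end{proof}

The number $1/Q(\mu)=2(1-\sqrt{1-\mu})/\mu-1$ is the rate that Mitchell found for his optimal cut on the osculating disk \cite[Theorem~5.4]{Mit23}. Formula \eqref{eq:log} shows that this constant governs the best possible total cost on the true field of values, with a bounded error. We next check that all the exponents in \eqref{eq:power} occur.

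\begin{example}
For $2\le k\le n$, let $B$ be the $k\times k$ Jordan block with eigenvalue $1$, and set $S=(I+B^*B)^{-1/2}$ and $A=2SBS$. Then
\[
 I-H(\theta)=S(I-\emix\theta B)^*(I-\emix\theta B)S.
\]
Hence $r=1$, and $\theta=0$ is the only global maximizer of $h$. As $\theta\to0$,
\[
 1-h(\theta)=\big\|S^{-1}(\eix\theta I-B)^{-1}\big\|^{-2}\asymp\theta^{2k}.
\]
Padding $A$ with zeros to order $n$ preserves these facts, so $T\asymp\tau^{-(k-1)/(2k)}$. In particular, the largest exponent among $n\times n$ matrices other than disk matrices is exactly $\frac12-\frac1{2n}$.
\end{example}

\section{An improved cutting rule}
\label{sec:balanced}
Local optimization often finds an outermost point early, and the local analysis in \cite{Mit23} assumes that one is available. The remaining work is to certify it. For this task, Uhlig's cut has the sharp factor $3$. We now show that the best factor among all deterministic rules is $2$.

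\subsection{The balanced cut}
Suppose that the method has not stopped at step $j$, and let $c(\alpha,\beta)$ have modulus $u_j$. Put $\lambda=(1+\tau)l_j$ and $w=\arccos(h/\lambda)$ at the angles of $\Theta_j$. By Lemma~\ref{lem:arc} applied to $\conv\Z_j$,
\[
 g\coloneqq\tfrac12\big(\beta-\alpha-w(\alpha)-w(\beta)\big)>0.
\]
The \emph{balanced cut} is
\begin{equation}
\label{eq:balanced}
 \theta\coloneqq\alpha+w(\alpha)+g=\beta-w(\beta)-g.
\end{equation}
It bisects the arc of the circle $|z|=\lambda$ that is still exposed between $L_\alpha$ and $L_\beta$. It uses only $h(\alpha)$, $h(\beta)$, and $l_j$, and needs no estimate of curvature. This cut recovers the symmetry of a Piyavskii step, and the following is the analogue of the factor $2$ in \cite{HanJL91}.

\begin{theorem}
\label{thm:two}
If $l_j=r$ and all cuts from step $j$ on are balanced, then $T\le j+2N_\tau-1$.
\end{theorem}
\begin{proof}
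We may assume that the method has not stopped at step $j$. From then on, $\lambda=(1+\tau)r$. By \eqref{eq:balanced} and Lemma~\ref{lem:arc}, each child of a cut lies outside $D_\lambda$ exactly when $g>w(\theta)$. So either both children do or neither does. Suppose that $b$ cuts of the first kind and $e$ of the second have been made since step $j$. Consider the $e$ gaps to which the latter were applied, together with the current gaps whose corners lie outside $D_\lambda$. These intervals are disjoint, so there are at most $N_\tau$ of them by Lemma~\ref{lem:corner}(ii). Their number is at least one initially, grows by one with each cut of the first kind, and is unchanged by the others. Hence $b+1\le N_\tau$ and $e\le N_\tau$.
\end{proof}

\subsection{A matching lower bound}

\begin{theorem}
\label{thm:lower}
Consider any deterministic cutting-plane method with the standard start. Suppose that it chooses its cuts using only $\tau$, $n$, $r$, and the largest eigenvalue and one associated eigenvector of each $H(\theta)$ evaluated so far. For every $m\ge1$, there are $\tau>0$ and a diagonal matrix of order $m+4$ with $l_0=r=1$ such that
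\[
 T\ge\max\{m,\,2N_\tau-4\},
\]
where the eigenvector returned is always the first coordinate vector in the eigenspace. Thus no bound $T\le aN_\tau+b$ with constants $a<2$ and $b$ holds for all inputs.
\end{theorem}
\begin{proof}
Choose $\tau$ so that $\omega=\arcsec(1+\tau)\le2^{-m-1}\pi/(m+4)$, and let $s_j=2(2^j-1)\omega$. We build the diagonal while the method runs, starting with $1,\iu,-1,-\iu$. At a step $j<m$, if the cut $\theta$ is at angular distance more than $s_j+2\omega$ from $\Theta_j$, we append $\eix\theta$. Otherwise we append nothing. Each evaluation is answered from the entries chosen so far, and entries still unassigned after these steps are set to zero.

Since $s_{j+1}=2s_j+2\omega$, induction shows that for $j\le m$ every angle of $\Theta_j$ is within $s_j$ of the argument of an entry already chosen. An entry appended at step $j$ is farther than this from every angle of $\Theta_j$. All earlier answers therefore remain correct for the final matrix.

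Take $w$ for this matrix with $\lambda=1+\tau$. It equals $\omega$ at the arguments of the nonzero entries. By Lemma~\ref{lem:arc}, $w\le s_j+\omega<\pi/(m+4)$ on $\Theta_j$ for $j\le m$. Some gap of $\Theta_j$ has length at least $2\pi/(m+4)$, and its corner lies outside $D_\lambda$. Hence $T\ge m$.

Let $v$ be the number of appended entries. Then $W(A)$ has $v+4$ sides, so $N_\tau\le v+4$. When $\eix\theta$ is appended at step $j$, we have $w(\theta)=\omega$, and both new gaps are longer than $s_j+2\omega$. Both children thus lie outside $D_\lambda$. The number of corners outside $D_\lambda$ starts at $4$, rises with each of these $v$ cuts, and falls by at most one with any other cut. It must reach zero, so $T\ge v+(v+4)\ge2N_\tau-4$.
\end{proof}

\section{A hybrid cutting strategy}
\label{sec:hybrid}
An algorithm does not know whether its best point is outermost. We therefore use balanced cuts only when the lower bound has been constant over the latter half of the run. From the standard start, the \emph{hybrid strategy} does the following for $j=0,1,\ldots$:
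\begin{enumerate}[label=\arabic*.]
\item Stop if $u_j\le(1+\tau)l_j$. Otherwise, select a corner of modulus $u_j$.
\item If $l_j=l_{\lfloor j/2\rfloor}$, apply the balanced cut \eqref{eq:balanced} to it. Otherwise, apply Uhlig's cut.
\item Form $\Z_{j+1}$ by adding the new boundary point and, optionally, other points of $W(A)$.
\end{enumerate}
This strategy keeps the factor $4$ on all inputs, up to a logarithmic term, and has the optimal factor $2$ whenever an outermost point is found early.

\begin{theorem}
\label{thm:hybrid}
The hybrid strategy terminates, and $T\le4N_\tau+\log_2(T+1)$. If $l_j=r$ for some $j$, then also $T\le2N_\tau+2j-1$.
\end{theorem}
\begin{proof}
If $l_j=r$, then all cuts from step $2j$ on are balanced, so the second claim follows from Theorem~\ref{thm:two}.

For the first, suppose that at least $J\ge1$ cuts are made. Let $R=(1+\tau)r$, and define $K$, $l$, and $u$ by \eqref{eq:setup}. As in the proof of Theorem~\ref{thm:main}(ii), at most $4N_\tau$ of the first $J$ cuts are terminal or separated, and these include all the Uhlig cuts.

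We claim that a nonterminal balanced cut $\theta$, made at a step $j$ with $l_{j+1}=l_j$, is separated. Use the notation of \eqref{eq:balanced}. By symmetry, assume that the child $c'=c(\alpha,\theta)$ is cut later. Then $|c'|\ge r$ and $|c'|>\lambda$, and $\psi=\arg c'$ lies in $(\alpha,\theta)$ by Lemma~\ref{lem:corner}(i). All gaps have length at most $\frac\pi2$, so
\[
 \lambda\cos w(\alpha)=h(\alpha)=|c'|\cos(\psi-\alpha)>\lambda\cos(\psi-\alpha).
\]
Thus $\psi>\alpha+w(\alpha)=\theta-g$, and $h(\theta)=|c'|\cos(\theta-\psi)>r\cos g>0$.

Now let $\phi\in[\beta,\alpha+2\pi]$ be an earlier cut with $h(\phi)>0$. Lemma~\ref{lem:arc} for $\conv\Z_j$ gives $\phi-w(\phi)\ge\theta+g$ and $\phi+w(\phi)\le\theta+2\pi-g$. The angular distance between $\theta$ and $\phi$ is therefore at least $g+w(\phi)$. Using $R/\lambda=r/l_j$, we obtain
\[
 R\cos(\theta-\phi)\le R\cos g\,\cos w(\phi)=\frac{r\cos g}{l_j}\,h(\phi)<\frac{h(\theta)h(\phi)}{l_j}.
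\]
Both $h(\theta)$ and $h(\phi)$ are at most $l_{j+1}=l_j$, so \eqref{eq:sep} holds. This proves the claim.

It remains to count the balanced cuts with $l_{j+1}>l_j$. If two of them occur at steps $j<j'$, then $l_{\lfloor j'/2\rfloor}=l_{j'}>l_j$, and so $j'+2\ge2(j+2)$. There are thus at most $\log_2(J+1)$ of them among the first $J$ cuts. Hence $J\le4N_\tau+\log_2(J+1)$, which bounds $J$ and completes the proof.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
On every matrix and at every tolerance, Uhlig's method makes at most four times as many cuts as the smallest certifying polygon has sides, and this factor is sharp. When the method is slow, so is every cutting-plane method, and the cause is the contact between the field of values and its enclosing circle, as quantified in Theorem~\ref{thm:asymp}. Any larger saving must use more information about $A$, as the level-set phase of the hybrid algorithm in \cite{Mit23} does. Once an outermost point is known, Uhlig's factor is $3$, and the balanced cut attains the optimal factor $2$. Without this knowledge, our results place the best factor for a deterministic rule between $2$ and $4$, and its exact value remains open.

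\end{document}
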